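# On the demand graphs that give undirected Multicut a bounded flow-cut gap

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance of Multicut consists of an undirected edge-weighted graph $G$ and a *demand graph* $H$ on some of its vertices. One seeks a cheapest set of edges separating every pair that is adjacent in $H$. Let $\mathrm{gap}(H)$ be the worst ratio, over all $G$, of the minimum multicut to the maximum fractional multiflow.

We characterize the classes of demand graphs on which this gap is bounded. We define a rank $\rho(H)$, a one-sided analogue of the Littlestone dimension, and prove that every $H$ with at least one edge satisfies
$$2^{\log^*\rho(H)-9}\le \mathrm{gap}(H)\le 2^{\rho(H)+1}-2 .$$
For each positive rank, the upper bound is the exact supremum and the lower bound is attained up to an absolute constant factor. Bounded rank also characterizes bounded integrality gap for the bidirected relaxation and for the node-weighted problem.

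## 1 Introduction

The input to the Multicut problem is an undirected graph $G=(V,E)$ with costs $c_e\ge 0$, together with a simple graph $H$ whose vertices, the *terminals*, belong to $V$. A *multicut* is a set of edges meeting every path of $G$ whose ends are adjacent in $H$, and we want one of least cost. When $H$ is complete, this is Multiway Cut.

The standard relaxation, DistLP, assigns lengths to the edges so that each demand pair is at distance at least 1. Its dual is the maximum multiflow problem. Let $\mathrm{gap}(H)$ be the supremum of $\mathsf{OPT}/\mathsf{DistLP}$ over all instances with demand graph $H$. It is 1 for a single edge and $2-2/k$ for $K_k$. With $k$ arbitrary demands it is $\Theta(\log k)$ in the worst case [10].

Chekuri, Gupta and Kumar [5] studied a bidirected relaxation of Multiway Cut, BiDir, and placed it between DistLP and the geometric relaxation of [4]. Both DistLP and BiDir can be written down for any demand graph, and their integrality gaps agree up to a factor of 2. We ask which property of the complete graph keeps these gaps bounded.

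Two sufficient conditions are known. Steurer and Vishnoi [15] bound the gap by $O(\log h)$ if some vertex cover of $H$ meets every independent set in at most $h$ vertices, where $h\ge2$. Chekuri and Madan [7] bound it by $h-1$, even in directed graphs, if $H$ has no *$h$-matching-extension*. This is a sequence of demands $s_1t_1,\dots,s_ht_h$ in which $s_it_j$ is a non-demand whenever $i>j$. They also ask which features of $H$ allow better bounds than the worst case. For vertex-disjoint paths, Marx and Wollan [14] classified hereditary demand classes by fixed-parameter tractability and by the Erdős–Pósa property. We know of no earlier classification for the undirected flow-cut gap.

Our answer uses the following notion. A *conflict tree of depth $D$* in $H$ assigns a terminal $s_w$ to each nonempty binary string $w$ of length at most $D$, so that

1. $s_{w0}$ and $s_{w1}$ are adjacent whenever $0\le |w|<D$, and
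2. for each $w$, the terminals assigned to the nonempty prefixes of $w$ form an independent set.

Different branches may reuse terminals. The *rank* $\rho(H)$ is the largest depth of a conflict tree in $H$. Complete multipartite graphs and split graphs have rank at most 1, and a matching with $t$ edges has rank $t$. Let $T_D$ be the graph on the nonempty binary strings of length at most $D$, in which two strings are adjacent when neither is a prefix of the other.

For demand graphs with at least one edge, we prove the following.

- If $H$ has rank $\rho$, then $\mathrm{gap}(H)\le 2^{\rho+1}-2$. This is the exact supremum for every $\rho\ge1$ (Theorems 3.1 and 3.4). The factor 2 for Multiway Cut is the case $\rho=1$.
- *Every* $H$ of rank $\rho$ has $\mathrm{gap}(H)\ge 2^{\log^*\rho-9}$. The graph $T_\rho$ attains this up to a constant factor (Theorems 4.1 and 4.7).
- There is a single family of obstructions. A class has unbounded gap exactly when every $T_D$ arises from one of its members by deleting vertices and identifying independent sets (Corollary 4.6).
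- The classes of bounded integrality gap are the same for BiDir, under any orientation of the demands, and for node-weighted Multicut (Corollary 4.6).

Thus, when $G$ ranges over all undirected graphs, every class $\mathcal H$ of demand graphs satisfies
$$\sup_{H\in\mathcal H}\mathrm{gap}(H)<\infty\iff \sup_{H\in\mathcal H}\rho(H)<\infty .$$

Each of the two earlier conditions implies $\rho(H)\le h$. For the first, descend a conflict tree by always choosing a child in the vertex cover. For the second, a branch and its siblings form a matching-extension. Neither condition is necessary: both parameters are unbounded on split graphs whose vertices are replaced by sets of nonadjacent twins, and these graphs have rank at most 1.

On the negative side, the *triangle-cast* demands $\{s_it_j:1\le i\le j\le k\}$ of [6] have rank at least $\lfloor\log_2(k+1)\rfloor$, by binary search. Their undirected gap, the subject of [7, Question 1], is therefore unbounded. Excluding large induced matchings and triangle-casts, the two obstructions in [14], does not bound the gap either. The graph $T_D$ contains neither pattern on four vertices.

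Several ideas come from learning theory. Conflict trees and the operator $\sigma$ of Section 3 are one-sided versions of Littlestone's mistake trees and standard optimal algorithm [13]. Ghazi et al. [11] extract a canonical hypothesis from a chain of classes along which the dimension is constant, and our characterization resembles the equivalence of private and online learning [1]. Lemmas 4.2 and 4.8 adapt recursions for the interior point problem [2, 3, 8, 12]. In particular, the doubling behind the $2^{\log^*}$ lower bound is due to Cohen et al. [8]. The main new ingredients are the labeling of Lemma 3.3 and the universality statement of Lemma 4.5.

## 2 Notation and Preliminaries

Let $\mathcal P$ be the set of paths in $G$ whose ends are adjacent in $H$. The relaxation DistLP is

$$\min \sum_e c_e\mu_e\quad\text{s.t.}\quad \sum_{e\in p}\mu_e\ge1\ \ (p\in\mathcal P),\qquad \mu\ge0,$$

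and its dual is

$$\max \sum_{p}f(p)\quad\text{s.t.}\quad \sum_{p\ni e}f(p)\le c_e\ \ (e\in E),\qquad f\ge0 .$$

We write $\mu(u,v)$ for the distance under the lengths $\mu$. Gaps are taken over instances with positive optimum, for demand graphs with at least one edge.

To define BiDir, orient the edges of $H$ arbitrarily, and replace each edge $e$ of $G$ by two opposite arcs of cost $c_e$. Then minimize $\sum_a c_ax(a)$ over $x\ge0$, requiring every directed path from the tail of a demand to its head to have length at least 1. We measure the integrality gap of BiDir against its own best 0/1 solution. For a transitively oriented complete graph, this is the setting of [5].

Say that $H$ *reduces to* $H'$ if $H'$ is obtained by deleting vertices and identifying independent sets into single vertices. These operations are also used in [14].

**Lemma 2.1** *(a) For every orientation of $H$, the integrality gap of* BiDir *lies between $\mathrm{gap}(H)/2$ and $2\,\mathrm{gap}(H)$. (b) If $H$ reduces to $H'$, then $\mathrm{gap}(H)\ge\mathrm{gap}(H')$.*

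**Proof:** (a) Giving each edge the larger of its two arc lengths turns a BiDir solution into a DistLP solution of no greater cost. Giving both arcs the length of their edge does the reverse at twice the cost. Both maps preserve 0/1 solutions.

(b) Take an instance for $H'$. Add the deleted terminals as isolated vertices. Attach every other terminal of $H$ to its image by a pendant edge of cost greater than $\sum_e c_e$. An optimal multicut uses no pendant edge, so OPT is unchanged. Giving the pendant edges length 0 shows that DistLP does not increase. ∎

For an independent set $I$ of $H$, let $N(I)$ be its set of neighbors, and write $\rho(I)=\rho(H-N(I))$. Thus $\rho(\emptyset)=\rho(H)$, and $I\subseteq J$ implies $\rho(I)\ge\rho(J)$. We abbreviate $I\cup\{s\}$ to $I+s$. Splitting a conflict tree at its first level gives, for $j\ge0$,

$$\rho(I)\ge j+1\iff \text{some edge } st \text{ of } H-N(I) \text{ has } \rho(I+s)\ge j \text{ and } \rho(I+t)\ge j. \tag{2.1}$$

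Finally, let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$, and let $\log^*x$ be the least $i$ with $\mathrm{tow}(i)\ge x$.

## 3 Properties of the Rank

We first show that small rank forces a small gap.

**Theorem 3.1** *If $H$ has rank $\rho\ge1$, then $\mathrm{gap}(H)\le 2^{\rho+1}-2$.*

The terminals in a ball of radius less than $1/2$ form an independent set. We will extend every independent set to a canonical larger one that changes only a few times as the ball grows. For an independent set $I$, define
$$\sigma(I)=\{s\notin N(I):\rho(I+s)=\rho(I)\}.$$

**Lemma 3.2** *The set $\sigma(I)$ is independent and contains $I$. If $I\subseteq J$ are independent and $\rho(I)=\rho(J)$, then $\sigma(J)\subseteq\sigma(I)$.*

**Proof:** Clearly $I\subseteq\sigma(I)$. An edge inside $\sigma(I)$ would give $\rho(I)\ge\rho(I)+1$ by (2.1). If $s\in\sigma(J)$, then $s\notin N(I)$ and
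$$\rho(I)\ge\rho(I+s)\ge\rho(J+s)=\rho(J)=\rho(I).$$
Hence $s\in\sigma(I)$. ∎

So $\sigma$ reverses inclusion between sets of equal rank. We iterate it and record the ranks.

**Lemma 3.3** *Let $H$ have rank $\rho$. Each independent set $I$ can be given a level $\ell(I)\in\{1,\dots,2^\rho\}$ and an independent set $\lambda(I)\supseteq I$ so that, for all independent sets $I\subseteq J$:*

1. *$\ell(I)\le\ell(J)$;*
2. *if $\ell(I)=\ell(J)$, then $\lambda(I)=\lambda(J)$.*

**Proof:** If $\rho(I)=\rho$, put $\ell(I)=1$ and $\lambda(I)=\sigma(\emptyset)$. This set contains $I$ by Lemma 3.2.

Otherwise let $I_0=I$ and $I_{n+1}=\sigma(I_n)$. These independent sets increase, and we let $\lambda(I)$ be their eventual value. Call the sequence $(\rho(I_n))_{n\ge0}$ the *signature* of $I$.

The signature is nonincreasing. If $\rho(I_{n+1})=\rho(I_n)$, then Lemma 3.2 gives $I_{n+2}\subseteq I_{n+1}$, so the sets are stationary from $I_{n+1}$ on. A signature therefore decreases strictly until it becomes constant. It is determined by its set of values, which is a nonempty subset of $\{0,\dots,\rho-1\}$. Hence there are at most $2^\rho-1$ signatures.

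Order the signatures lexicographically, with the larger entry first at even positions and the smaller entry first at odd positions. Number them $2,3,\dots$ in this order, and let $\ell(I)$ be the number of the signature of $I$.

Let $I\subseteq J$. Both claims are immediate if $\rho(I)=\rho$. Otherwise both sets have signatures. Suppose that these agree at all positions before $n$. Applying Lemma 3.2 $n$ times gives
$$I_n\subseteq J_n\ \text{ if $n$ is even},\qquad J_n\subseteq I_n\ \text{ if $n$ is odd}.$$
At the first position where the signatures differ, $I$ thus has the larger entry if the position is even and the smaller entry if it is odd. So $\ell(I)<\ell(J)$. If the signatures never differ, the inclusions for large even and large odd $n$ give $\lambda(I)=\lambda(J)$. ∎

**Proof of Theorem 3.1:** Let $\mu$ be feasible for DistLP, and fix $0<\epsilon<1/2$. We may assume that all lengths are at most $\epsilon$. Indeed, replacing an edge by a path of edges of the same cost, and dividing its length among them, changes neither OPT nor the cost of $\mu$.

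Let $B_v(r)$ be the set of terminals at distance at most $r$ from $v$. It is independent for $r<1/2$. Choose $r$ uniformly from $[0,1/2-\epsilon)$, label each vertex $v$ by $\lambda(B_v(r))$, and cut the edges whose ends have different labels. The label of a terminal is an independent set containing it. Adjacent terminals therefore have different labels, and we obtain a multicut.

Fix an edge $e=\{u,v\}$ and put $A(r)=B_u(r)\cap B_v(r)$. Both $B_u(r)$ and $B_v(r)$ contain $A(r)$ and are contained in $A(r+\mu_e)$. By Lemma 3.3, the edge can be cut only if $\ell(A(r))<\ell(A(r+\mu_e))$.

The function $\ell(A(\cdot))$ is nondecreasing on $[0,1/2)$ and has at most $2^\rho-1$ jumps. Each jump accounts for a set of radii of measure at most $\mu_e$. Thus
$$\Pr[e\text{ is cut}]\le\frac{2^\rho-1}{1/2-\epsilon}\,\mu_e .$$
Multiply by $c_e$, sum over the edges, and let $\epsilon\to0$. ∎

For fixed $\rho$ and $\epsilon$ this rounding takes polynomial time, since lengths can be capped at 1 and (2.1) evaluates ranks in time $|V(H)|^{O(\rho)}$.

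**A matching integrality gap.** The exponential dependence on the rank is necessary, and so is the exact constant.

**Theorem 3.4** *For every $\rho\ge1$, the supremum of $\mathrm{gap}(H)$ over graphs of rank $\rho$ is $2^{\rho+1}-2$.*

**Proof:** Let $R=2^\rho-2$ and $\Delta\ge4$. Finite $\Delta$-regular graphs of arbitrarily large girth exist [9]. Taking a bipartite double cover, we obtain a bipartite $\Delta$-regular graph $G$ of girth at least $8R+4$. Give its edges unit cost, and let $d$ be its graph distance. Every ball of radius $4R+1$ induces a tree.

The terminals are one side of $G$. Two terminals are adjacent in $H$ if their distance exceeds $2R$, which by parity means that it is at least $2R+2$.

The uniform length $1/(2R+2)$ is feasible for DistLP. After a multicut is removed, each component with an edge lies within distance $2R+1$ of any of its terminals, so it is a tree. Hence fewer than $|V|=2|E|/\Delta$ edges remain, and
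$$\mathrm{gap}(H)\ge(2^{\rho+1}-2)(1-2/\Delta). \tag{3.1}$$

It remains to compute the rank. Put $h_j=2^\rho-2^j$. We prove the following by induction on $j=1,\dots,\rho$: *if an independent set $I$ contains terminals $a,b$, possibly equal, with $d(a,b)\ge2h_j$, then $\rho(I)\le j-1$.*

Let $o$ be the vertex at distance $h_j$ from $a$ on the shortest $a$-$b$ path. It is a terminal because $h_j$ is even, and $d(o,b)\ge h_j$. The terminals within distance $R$ of $o$ are independent. Since $R$ is even, every edge of $H-N(I)$ has an end $s$ with $d(o,s)\ge R+2$.

The terminals $a,b,s$ have pairwise distances at most $2R$, so the shortest paths between them lie in one tree. In that tree, $o$ lies on the $s$-$a$ path or on the $s$-$b$ path. Therefore
$$\max\{d(s,a),d(s,b)\}\ge R+2+h_j=2h_{j-1}.$$
For $j=1$ this exceeds $2R$, which is impossible, so $H-N(I)$ has no edge. For $j>1$, induction gives $\rho(I+s)\le j-2$, and (2.1) gives $\rho(I)\le j-1$.

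Since $h_\rho=0$, every singleton $I$ has $\rho(I)\le\rho-1$, and so $\rho(H)\le\rho$. The right side of (3.1) exceeds $2^\rho-2$, so Theorem 3.1 rules out a smaller rank. Now let $\Delta\to\infty$. ∎

**Node weights.** In node-weighted Multicut we delete vertices, and terminals may be deleted too. The relaxation has variables $x_v\ge0$ that sum to at least 1 on each demand path, including its ends.

**Theorem 3.5** *If $H$ has rank $\rho\ge1$, its node-weighted integrality gap lies between $\mathrm{gap}(H)$ and $3(2^\rho-1)$.*

**Proof:** For the lower bound, subdivide each edge $e$ by a vertex of cost $c_e$, and give the original vertices cost greater than $\sum_e c_e$.

For the upper bound, first delete all vertices with $x_v\ge1/3$. For each other vertex $v$, let $B_v(r)$ consist of the terminals that have a path to $v$ of weight at most $r$, not counting $x_v$. This set is empty for $r<0$ and independent for $r<1/3$. Choose $r$ uniformly from $[0,1/3)$, and delete $v$ if $\ell(B_v(r-x_v))<\ell(B_v(r))$. Counting jumps as before, every vertex is deleted with probability at most $3(2^\rho-1)x_v$.

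If $u$ and $v$ are adjacent survivors, then $B_u(r-x_u)\subseteq B_v(r)$ and $B_v(r-x_v)\subseteq B_u(r)$. All four sets then have the same level, and Lemma 3.3 gives $\lambda(B_u(r))=\lambda(B_v(r))$. So the terminals of each surviving component lie in one independent set. ∎

## 4 Relationship to Laminar Demands

Two strings are *comparable* if one is a prefix of the other. A graph is *laminar of depth $D$* if each vertex $v$ can be given a binary string $a(v)$ of length at most $D$ so that two vertices are adjacent exactly when their strings are incomparable. Equivalently, the vertices carry dyadic subintervals of $\{1,\dots,2^D\}$, and adjacency means disjointness. The graph $T_D$ is an example.

Laminar graphs lead to the converse of Theorem 3.1.

**Theorem 4.1** *If $H$ has rank $\rho\ge1$, then $\mathrm{gap}(H)\ge2^{\log^*\rho-9}$.*

The proof has two steps. We construct laminar demand graphs with large gap, and then show that every graph of sufficiently large rank reduces to them.

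### 4.1 Step I: A hard laminar instance

For a nonempty multiset $X$ of elements of $[n]=\{1,\dots,n\}$, let $\mathrm{hull}(X)=[\min X,\max X]$. Two multisets of equal size are *close* if, for each $y$, their numbers of elements that are at most $y$ differ by at most one. Prefix sums also govern lengths in [5, Lemma 3.5]. The recursion below follows [3, 8].

Set $n_0=2$, $b_j=2^{j+4}$ and $n_{j+1}=b_j^{\,n_j-1}$.

**Lemma 4.2** *For each $j\ge0$ there is a random pair $(X,Y)$ of close multisets of size $2^j$ in $[n_j]$ with the following properties. The pair takes at most $n_j^2$ values, both hulls are always dyadic intervals, and every function $A$ from multisets to $[n_j]$ satisfies*
$$\Pr\big[A(X)=A(Y)\in\mathrm{hull}(X)\cap\mathrm{hull}(Y)\big]\le\tfrac14-2^{-j-2}. \tag{4.1}$$

**Proof:** For $j=0$, take $X=\{1\}$ and $Y=\{2\}$.

Given the pair for $j$, write $n=n_j$ and $b=b_j$. Identify $[n_{j+1}]$ with $[b]^{n-1}$ in lexicographic order. Choose $z\in[b]^{n-1}$ uniformly and independently of $(X,Y)$. For $d\in[n]$, let $Z_d$ consist of the strings that agree with $z$ in the first $d-1$ digits. These are nested dyadic intervals, and $Z_n=\{z\}$.

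Form $X^z$ by replacing each element $d$ of $X$ with the two elements $\min Z_d$ and $\max Z_d$. The new pair is $(X^z,Y^z)$. The size doubles, and $\mathrm{hull}(X^z)=Z_{\min X}$. The pair takes at most $n_j^2n_{j+1}\le n_{j+1}^2$ values.

To check closeness, count the elements that are at most $y$. If $y<z$, only left endpoints contribute, and they come from an initial segment of the values $d$. If $y\ge z$, all left endpoints contribute, as do the right endpoints from a final segment of the values $d$. In both cases the counts for $X^z$ and $Y^z$ differ by at most one.

Now let $A$ be a function for the new domain. Define $A_z(X)$ as the largest $d$ with $A(X^z)\in Z_d$. If $A(X^z)\in\mathrm{hull}(X^z)$, then $A_z(X)\ge\min X$.

For fixed $X$, the multiset $X^z$ depends only on the first $\max X-1$ digits of $z$. The event $A_z(X)>\max X$ requires a further digit of $z$ to exist and to be matched by $A(X^z)$. It therefore has probability at most $1/b$. The same holds for $Y$.

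Outside these two events, the event in (4.1) for $A$ and $(X^z,Y^z)$ implies the corresponding event for $A_z$ and $(X,Y)$. Applying the induction hypothesis for each fixed $z$, we obtain the bound
$$\tfrac14-2^{-j-2}+2/b=\tfrac14-2^{-j-3}.$$
∎

**Corollary 4.3** *For each $j\ge0$ there is a laminar graph $L_j$ of depth $\log_2n_j$, with no isolated vertices and at most $2n_j^4$ edges, such that $\mathrm{gap}(L_j)\ge\frac34\,2^j$.*

**Proof:** The vertices of $G$ are the at most $2n_j^2$ multisets occurring in Lemma 4.2. Each value of the random pair gives an edge whose cost is its probability. Two vertices form a demand if their hulls are disjoint. Let $L_j$ be the graph formed by these demands.

If $\max X<\min Y$, then $X$ has $2^j$ elements that are at most $\max X$, and $Y$ has none. This count changes by at most one along an edge. So the uniform length $2^{-j}$ is feasible, and $\mathsf{DistLP}\le2^{-j}$.

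After a multicut is removed, the hulls in each component intersect pairwise, and so they have a common point. Let $A$ send the whole component to that point. Every uncut edge satisfies the event in (4.1), so the multicut costs at least $3/4$. ∎

### 4.2 Step II: Finding it in every graph of large rank

A conflict tree supplies one demand at each branching, whereas $L_j$ needs many. It also says nothing about most adjacencies between different branches. We therefore thicken it.

A *$K$-pair* consists of disjoint independent sets $A=\{a_1,\dots,a_K\}$ and $B=\{b_1,\dots,b_K\}$, each of size $K$, such that every $a_ib_i$ is an edge. Put $\gamma_0=1$ and $\gamma_{K+1}=\gamma_K(\gamma_K+1)$. By induction, $\gamma_K+1\le2^{2^K}$.

**Lemma 4.4** *Let $K\ge0$ and $r\ge1$ be integers. Every graph $H$ of rank at least $\gamma_Kr$ has a $K$-pair $(A,B)$ with $\rho(A)\ge r$ and $\rho(B)\ge r$.*

**Proof:** We use induction on $K$, for all $H$ and $r$ at once. For $K=0$ take $A=B=\emptyset$.

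Suppose $\rho(H)\ge\gamma_{K+1}r$, and let $r'=(\gamma_K+1)r$. By induction there is a $K$-pair $(A,B)$ with $\rho(A),\rho(B)\ge r'$. Take a conflict tree of depth $r'$ in $H-N(A)$, and let $U$ be the set of terminals on its first $\gamma_Kr$ levels. Then:

- $H[U]$ has rank at least $\gamma_Kr$, and every vertex of $U$ has a neighbor in $U$, namely its sibling.
- Each $s\in U$ has $\rho(A+s)\ge r$, as the subtree below it shows.
- $U$ is disjoint from $A\cup B$. Indeed $B\subseteq N(A)$, and no vertex of $A$ has a neighbor outside $N(A)$.

Define $W$ from $B$ in the same way. If some $s\in U$ is adjacent to some $t\in W$, then $(A+s,B+t)$ is the required pair.

Otherwise choose an edge $st$ inside $W$. Neither end has a neighbor in $U$, and so neither end lies in $U$. Apply the induction hypothesis to $H[U]$. It gives a $K$-pair $(A',B')$ in $U$, with conflict trees of depth $r$ inside $U\setminus N(A')$ and inside $U\setminus N(B')$. These trees avoid the neighbors of $s$ and $t$. Hence $(A'+s,B'+t)$ is the required pair. ∎

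**Lemma 4.5** *Let $L$ be a laminar graph of depth $D$ with $M\ge1$ edges and no isolated vertices. Every graph $H$ of rank at least $2^{D\cdot4^M}$ reduces to $L$.*

**Proof:** Let $K=2M$ and $\gamma=\gamma_K$, so that $\rho(H)\ge\gamma^D$. We construct an independent set $P_w$ with $\rho(P_w)\ge\gamma^{D-|w|}$ for every string $w$ of length at most $D$.

The empty string gets the empty set. Given $P_w$ with $|w|<D$, apply Lemma 4.4 to $H-N(P_w)$ with $r=\gamma^{D-|w|-1}$. Call the resulting $K$-pair $(A_w,B_w)$, and put
$$P_{w0}=P_w\cup A_w,\qquad P_{w1}=P_w\cup B_w .$$

Now process the edges $uv$ of $L$ one at a time. Let $w$ be the longest common prefix of $a(u)$ and $a(v)$, and name the ends so that $a(u)$ extends $w0$ and $a(v)$ extends $w1$. Fewer than $K$ terminals have been used so far. Hence one of the $K$ disjoint matching edges of $(A_w,B_w)$ has both ends unused. Assign its end in $A_w$ to $u$ and its end in $B_w$ to $v$.

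The terminals assigned to a vertex $u$ form a nonempty subset of $P_{a(u)}$, so they are independent. If $a(u)$ and $a(v)$ are comparable, the terminals assigned to $u$ and $v$ all lie in the set $P_w$ of the longer string. No edge joins them. If the strings are incomparable, we have supplied an edge. Deleting the unused terminals and identifying those assigned to each vertex therefore gives exactly $L$. ∎

**Proof of Theorem 4.1:** Let $u_j=8n_j^2$. Since $n_j\ge j+2$, we have $n_{j+1}\le2^{2n_j^2}$, and so $u_{j+1}\le2^{u_j}$. As $u_0=32\le\mathrm{tow}(4)$, it follows that $u_j\le\mathrm{tow}(j+4)$. The depth $D$ and the number $M$ of edges of $L_j$ thus satisfy
$$D\cdot4^M\le n_j2^{4n_j^4}\le2^{u_j^2}\le2^{2^{u_j}}\le\mathrm{tow}(j+6).$$
By Lemma 4.5, every graph of rank at least $\mathrm{tow}(j+7)$ reduces to $L_j$.

If $\log^*\rho\ge8$, take $j=\log^*\rho-8$, so that $\rho>\mathrm{tow}(j+7)$. Lemma 2.1(b) and Corollary 4.3 give $\mathrm{gap}(H)\ge\frac34 2^j\ge2^{\log^*\rho-9}$. If $\log^*\rho<8$, the claim follows from $\mathrm{gap}(H)\ge1$. ∎

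Note that $\rho(T_D)=D$. The assignment $s_w=w$ is a conflict tree of depth $D$. Conversely, the terminals on a branch of any conflict tree are distinct, since the sibling of each is adjacent to it but to none of its ancestors. Independent sets of $T_D$ have at most $D$ elements, so no deeper tree exists.

We can now state the characterization.

**Corollary 4.6** *For any class $\mathcal H$ of demand graphs, each with at least one edge, the following are equivalent.*

1. *The flow-cut gap is bounded on $\mathcal H$.*
2. *The rank is bounded on $\mathcal H$.*
3. *For some $D\ge1$, no member of $\mathcal H$ reduces to $T_D$.*
4. *The integrality gap of* BiDir *is bounded on $\mathcal H$, for any one choice of orientations of its members.*
5. *The node-weighted integrality gap is bounded on $\mathcal H$.*

**Proof:** Theorem 3.1 shows that 2 implies 1. By Theorem 4.1, $\mathrm{gap}(T_D)$ is unbounded, so Lemma 2.1(b) shows that 1 implies 3. Lemma 4.5 with $L=T_D$ shows that 3 implies 2. Statements 4 and 5 are equivalent to these by Lemma 2.1(a) and Theorem 3.5. ∎

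### 4.3 The lower bound is tight

**Theorem 4.7** *For $D\ge1$, the graph $T_D$, which has rank $D$, satisfies $\mathrm{gap}(T_D)=O(2^{\log^*D})$.*

For distributions $p,q$ on a finite ordered set, let $\|p-q\|$ be the largest absolute difference between their distribution functions. A point is *interior* for $p$ if it lies between the least and greatest points of the support, inclusive. A *$C$-selector* is a random function $A$ such that $A(p)$ is always interior for $p$, and
$$\Pr[A(p)\ne A(q)]\le C\|p-q\|\quad\text{for all }p,q.$$
The next lemma uses the recursion on scales from [2, 8].

**Lemma 4.8** *An ordered set of $n$ points has an $O(2^{\log^*n})$-selector.*

**Proof:** On three points, a uniformly random quantile is a 2-selector. We show that for $0<\epsilon<1/2$, a $C$-selector on $\{0,\dots,h\}$ yields a $C'$-selector on $2^h$ points, where
$$C'=\frac{2C}{1-2\epsilon}+\frac{65}{\epsilon^2}. \tag{4.2}$$

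Given $p$, let $g(i)$ be the largest mass of a dyadic interval of length $2^{h-i}$, and put $g(h+1)=0$. Truncating
$$\frac{1-\epsilon-g(i+1)}{1-2\epsilon}$$
to $[0,1]$ gives a distribution function on $\{0,\dots,h\}$. Apply the given selector to it. The output $i$ is interior, so $g(i)>\epsilon$ and $g(i+1)<1-\epsilon$.

Independently choose $\theta\in[\epsilon/4,\epsilon/2]$ and $\theta'\in(0,\epsilon)$ uniformly. Put $i'=\min\{i+1,h\}$, and let $Q$ be the leftmost dyadic interval of length $2^{h-i'}$ with mass greater than $\theta$. It exists because $g(i')>\epsilon/2$. Output the left end of $Q$ if the mass to the left of $Q$ exceeds $\theta'$, and the right end otherwise.

The output is interior. If $i=h$, then $Q$ is a single point of positive mass. If $i<h$, then $0<p(Q)<1-\epsilon$, so there is positive mass beyond the end that we chose.

Let $\delta=\|p-q\|$. The two masses of any interval differ by at most $2\delta$. So the choices of $i$ for $p$ and $q$ differ with probability at most $2C\delta/(1-2\epsilon)$. Given a common $i$, at most $8/\epsilon$ candidate intervals have mass above $\epsilon/4$ under $p$ or $q$. The threshold $\theta$ separates the two masses of each with probability at most $8\delta/\epsilon$. Given a common $Q$, the last step differs with probability at most $\delta/\epsilon$. This proves (4.2).

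Start with $N_0=3$ and $C_0=2$, and iterate with $N_{j+1}=2^{N_j-1}$ and $\epsilon_j=\frac12(j+2)^{-2}$. Then $N_j\ge\mathrm{tow}(j)+2$, and
$$\frac{C_{j+1}}{2^{j+1}}=\frac{C_j/2^j}{1-(j+2)^{-2}}+\frac{130(j+2)^4}{2^j}.$$
The product $\prod_{j\ge0}(1-(j+2)^{-2})$ equals $1/2$, and the additive terms are summable. Hence $C_j=O(2^j)$. Take $j=\log^*n$ and restrict the selector to the first $n$ points. ∎

**Proof of Theorem 4.7:** Let $\mu$ be feasible for DistLP, and take a $C$-selector on $\{0,\dots,D\}$ with $1\le C=O(2^{\log^*D})$. Let $W_i$ be the set of terminals that are strings of length greater than $i$. For each vertex $v$, define a distribution function by
$$F_v(i)=\min\{1,\,3\mu(v,W_i)\}\quad(0\le i<D),\qquad F_v(D)=1 .$$
Apply the same random selector at all vertices, and let $y_v$ be its output at $v$.

If $y_v=0$, label $v$ by the empty string. Otherwise $F_v(y_v-1)<1$, so some terminal of length at least $y_v$ is at distance less than $1/3$ from $v$. Call such a terminal a *witness*. Any two witnesses are at distance less than 1 and so are comparable. Label $v$ by their common prefix of length $y_v$.

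At a terminal $w$ we have $F_w(i)=0$ for $i<|w|$, so $y_w\ge|w|$. Its witnesses are comparable with $w$, so its label extends $w$. Incomparable terminals thus get different labels, and the edges between different labels form a multicut.

Let $e=\{u,v\}$ have $\mu_e\le1/3$. If $y_u=y_v\ge1$, the witnesses of $u$ and $v$ are at distance less than 1, so the labels agree. They also agree if $y_u=y_v=0$. Since $|F_u(i)-F_v(i)|\le3\mu_e$ for all $i$, the edge is cut with probability at most $3C\mu_e$. This bound is trivial for longer edges. Hence $\mathrm{gap}(T_D)\le3C$. ∎

## 5 Discussion

The rank decides whether a class of demand graphs has a bounded gap. It does not determine the gap of an individual graph, and by Theorems 3.4 and 4.7 no function of the rank does so up to a constant factor. Is there a finer combinatorial parameter that does? Our comparison with BiDir also loses a factor of 2, so it does not settle the exact constant asked for in [5].

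The flows in this paper are fractional. By Theorem 4.1, bounded rank is necessary for the minimum multicut to be within a constant factor of the maximum number of edge-disjoint demand paths. Is it also sufficient?
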